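# The Price of Pairing: How Much Unpaired Data Does a Prescribed Copula Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginals-first benchmarks for mutual information (MI) estimation pair real samples so that they follow a chosen copula. We ask how much unpaired data this consumes when the marginals are unknown and the output must be indistinguishable from $n$ independent draws with that copula and those marginals. For a class of smooth copulas that includes all nondegenerate Gaussian ones, we compute the exact limit of the minimax total variation error and attain it with a rank-based rule. The marginals need only be continuous. For the Gaussian copula with correlation $\rho$, two pools of $\lambda n$ samples suffice if and only if $\lambda\ge 1/(1-|\rho|)$. Over all bivariate copulas, a pool of $\lambda n$ samples supports at most $\frac12\log\lambda$ nats per pair, and this bound is sharp. Tail-dependent copulas need superlinear pools, and checkerboard copulas can be imposed exactly when the pools are superquadratic.

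## I. Introduction

Sklar's theorem allows any copula to be combined with any marginals. Doing so requires the marginal quantile functions, whereas a dataset provides only samples. This paper determines what that difference costs.

### A. Background and Motivation

Foresti et al. [1] divide MI benchmarks into *copula-first* and *marginals-first* families. The second extends same-class pairing [2], [3]. A latent pair is drawn from a copula of known entropy, and each coordinate is replaced by a real sample with the matching value of a feature, such as brightness.

Their experiments use class labels or an artificially modulated brightness, so the designer controls the law of the feature. Suppose instead that the data are left untouched and that the marginals must be those of the underlying population. The law of the feature is then unknown. The designer can only select samples and decide which go together. **How many samples are needed to produce $n$ valid pairs?**

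One might expect about $n$, since reordering two samples reproduces the ranks of any copula. However, each pool carries its own sampling error. These errors are independent, and a rule that does not know the marginals cannot see them. In a genuine paired sample, the corresponding fluctuations are dependent. Discarding part of the data creates the freedom needed to imitate this dependence.

### B. Our Contributions

**Exact minimax error.** For regular copulas in any dimension, we find the limiting error for all pool ratios above one (Theorem III.1). It is determined by finitely many eigenvalues of a form built from the gradient of the pointwise mutual information (PMI).

**An optimal rule.** The limit is attained by choosing a polylogarithmic number of order statistics in a correlated way and subsampling uniformly between them.

**An operational meaning of MI.** The supremum of the MI that can be imposed using a pool of $\lambda n$ samples is $\frac12\log\lambda$ (Theorem V.1).

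**Barriers for benchmark copulas.** Among the continuous bivariate base copulas of [1], only the Gaussian one can be imposed at linear cost (Section IV).

> **Main Takeaway.** Imposing $\mathsf I$ nats on unknown marginals consumes at least $e^{2\mathsf I}$ samples from each pool per pair. For the Gaussian copula and equal pools, the exact price is $(1+|\rho|)e^{2\mathsf I}$.

Section II defines the problem and reviews earlier work. Section III presents the main theorem and the rule, Section IV applies them to benchmark copulas, and Section V discusses the general limit. Proofs are in the Appendix.

## II. Background

### A. Theory

**The pairing problem.** We allow $d\ge2$ pools; benchmarks correspond to $d=2$. Let $C$ be a copula on $(0,1)^d$ and let $F=(F_1,\dots,F_d)$ be continuous distribution functions. Write $C_F$ for the law of $(F_r^{-1}(U_r))_{r\le d}$, where $U\sim C$.

Pool $r$ consists of $m_r\ge n$ draws from $F_r$, and all draws are independent. A *pairing rule* is a randomized procedure that knows $C$ but not $F$. It selects $n$ members of each pool without repetition and arranges them in an $n\times d$ array. The minimax error is
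$$\mathcal E_n(C)=\inf_{\text{rules}}\ \sup_F\ \mathsf{TV}\big(\text{law of the output},\,C_F^{\otimes n}\big).$$
For $d=2$, the ground-truth MI is $\mathsf I(C)=\mathsf{KL}[C\,\|\,\mathrm U_{[0,1]^2}]$.

**Real data.** Let $\Pi_X,\Pi_Y$ be laws of images or other objects, with scalar features $\phi_1,\phi_2$ whose distribution functions $F_1,F_2$ are continuous. If $C$ has density $c$, the marginals-first target is
$$c\big(F_1(\phi_1(x)),F_2(\phi_2(y))\big)\,\Pi_X(dx)\,\Pi_Y(dy).$$
It has marginals $\Pi_X,\Pi_Y$ and MI equal to $\mathsf I(C)$. Given their features, the objects are independent, both in the pools and under the target. Hence every error guarantee for pairing the features also holds for the objects.

**Regular copulas.** Put $\bar t=\min(t,1-t)$ and $L(u)=\sum_r\log(1/\bar u_r)$. Suppose that $c>0$ and let $\ell=\log c$, which is the PMI when $d=2$. Its partial derivatives are denoted by $\ell_r,\ell_{rs}$. Define
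$$J_r(t)=\int \ell_r(u)^2c(u)\,du_{-r}\Big|_{u_r=t},\qquad \omega(s)=\max_r\sup_{\bar t\le s}\bar t^{\,2}J_r(t).$$
We call $C$ *regular* if the following hold.

- **(A1)** $\ell$ is three times continuously differentiable. For some $M,q\ge0$ and all $1\le|\beta|\le3$, we have $|\partial^\beta\ell(u)|\le M L(u)^q\prod_r\bar u_r^{-\beta_r}$.
- **(A2)** $\omega(1/2)<\infty$, and $\omega(s)\log\log(1/s)\to0$ as $s\to0$.

Every positive $C^3$ copula density on the closed cube is regular, for example that of the Frank copula. So is every nondegenerate Gaussian copula (Appendix D).

**The information form.** Let $\mathcal H$ be the Hilbert space of tuples $A=(A_1,\dots,A_d)$ of absolutely continuous functions on $[0,1]$ that vanish at both ends, with
$$\|A\|^2=\sum_r\|A_r\|^2,\qquad \|A_r\|^2=\int_0^1A_r'(t)^2\,dt.$$
Perturbing the uniform marginals to $t+\theta A_r(t)$, with the copula fixed, gives the score and Fisher information
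$$S_A(u)=\sum_r\big[A_r'(u_r)+A_r(u_r)\ell_r(u)\big],\qquad \mathcal J(A,B)=\mathbb E_C[S_AS_B].$$

**Classical tools.** We use the following facts.

- **(T1)** If $\sqrt{p_\theta(x)}$ is continuously differentiable in $\theta$ and the Fisher matrix is finite and continuous, then the i.i.d. model is locally asymptotically normal (LAN) [14, Lemma 7.6, Theorem 7.2].
- **(T2)** Suppose that experiments indexed by $h\in\mathbb R^k$ are LAN with identity information. For any estimators $\hat h_n$ and any closed centred ellipsoid $E$, the local asymptotic minimax theorem [15, Theorem 3.11.5] gives
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{h\in\Theta}\mathbb P_h(\hat h_n-h\notin E)\ge\mathcal N(0,\mathrm I_k)(E^c).$$
- **(T3)** A smooth density on $\mathbb R$ with finite variance, entropy $\mathsf h$ and location Fisher information $J$ satisfies $e^{2\mathsf h}J\ge2\pi e$ [16].

### B. Existing Pairing Methods

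**Reordering.** Iman and Conover [4] permute pools of size $n$ to match simulated ranks. Mainik [5] proves consistency and rates for the resulting empirical distribution functions. These guarantees do not concern the joint law of the $n$ rows. By Corollary IV.1, that law stays away from the target for every dependent bivariate Gaussian copula.

**Empirical quantiles.** One can apply the empirical quantile functions to a copula sample. This repeats a pool member with non-vanishing probability unless $m_r/n^2\to\infty$, whereas the target has no ties.

**One pair at a time.** Baker [6] pairs order statistics from small independent batches. The construction is exact, but yields only polynomial copula densities. Lee [7] studies sample-only couplings of discrete laws, with the different aim of maximizing agreement.

### C. Related Statistical Results

The score $S_A$ is standard in semiparametric copula theory, where knowing the copula is known to improve estimation of the marginals [8], [9]. Non-smooth copulas can even improve the rate [10], an effect that underlies Proposition IV.2(b). Rank likelihoods for Gaussian copulas are analysed in [13], for inference on the copula parameter.

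Our problem is a comparison of experiments in Le Cam's sense. Distances between two Gaussian laws arise in the same way for translation experiments [11] and for sample amplification in the Gaussian location model [12]. Our lower bounds follow that classical pattern. The main new step is a matching construction that works simultaneously for all continuous marginals, which cannot be learned in total variation. We know of no earlier determination of the required pool size.

## III. Proposed Pairing Rule

### A. The exact error

For $\lambda\in(1,\infty)^d$, put $\|A\|_\lambda^2=\sum_r\lambda_r\|A_r\|^2$ and
$$\mu_j=\sup_{\substack{\mathcal G\subset\mathcal H\\ \dim\mathcal G=j}}\ \min_{A\in\mathcal G\setminus\{0\}}\frac{\mathcal J(A,A)}{\|A\|_\lambda^2}.$$
For a regular copula, $\mathcal J$ is the identity plus a compact operator (Lemma A.1). Therefore $\lim_j\mu_j\le1/\min_r\lambda_r<1$. Only a finite number $k$ of the $\mu_j$ exceed one, and these are eigenvalues of $\mathcal J$ relative to $\|\cdot\|_\lambda$.

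**Theorem III.1.** *Let $C$ be regular and let $m_r/n\to\lambda_r\in(1,\infty)$ for each $r$. Then*
$$\lim_{n\to\infty}\mathcal E_n(C)=\Delta(\mu_1,\dots,\mu_k):=\mathsf{TV}\big(\mathcal N(0,\mathrm I_k),\,\mathcal N(0,\operatorname{diag}(\mu_1,\dots,\mu_k))\big),$$
*with value zero if $k=0$. In particular, $\mathcal E_n(C)\to0$ if and only if $\mathcal J(A,A)\le\|A\|_\lambda^2$ for all $A\in\mathcal H$. The rule below attains the limit. The lower bound also holds for procedures that may output values absent from the pools.*

### B. The rule

**The grid.** Set
$$N=n+1,\qquad K=\lceil\log^3n\rceil,\qquad b=\lceil\log^{2q+22}n\rceil.$$
For large $n$, choose integers $0=n_0<\dots<n_K=N$ with $n_1=b$ and $n_{K-1}=N-b$. Up to rounding, the points $t_j=n_j/N$ with $0<j<K$ are equally spaced in the coordinate $\log(t/(1-t))$.

Cell $j$ is $[t_{j-1},t_j]$. Its length is $p_j$, and we put $b_j=Np_j$. Let $\mathcal H_n\subset\mathcal H$ consist of the tuples that are affine on every cell.

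**Coordinates for an array.** Let $U\in(0,1)^{n\times d}$ have no ties. The *anchors* of column $r$ are its order statistics of ranks $n_1,\dots,n_{K-1}$. Let $T_r$ be the increasing bijection of $[0,1]$ that is affine on every cell and sends $t_j$ to the $j$th anchor. Define
$$\xi_r=\sqrt N\,(T_r-\mathrm{id}),\qquad V_{ir}=T_r^{-1}(U_{ir}).$$
Then $\xi\in\mathcal H_n$.

Let $R$ be the array of columnwise ranks. Let $\sigma_r$ list the non-anchor entries of column $r$ of $V$ in increasing order; $b_j-1$ of them lie in cell $j$. The array $V$ is equivalent to $(R,\sigma)$, and $U$ is equivalent to $(R,\xi,\sigma)$.

> **Anchor rule.**
>
> 1. Simulate $U\sim C^{\otimes n}$ and compute $R$ and $V$. Find $\hat\xi\in\mathcal H_n$ such that
> $$\mathcal J(\hat\xi,A)=N^{-1/2}\sum_{i,r}\ell_r(V_i)A_r(V_{ir})\quad\text{for all }A\in\mathcal H_n.$$
> 2. Let $\lambda^n=((m_r+1)/N)_{r\le d}$. Take a $\|\cdot\|_{\lambda^n}$-orthonormal basis $(e_j)$ of $\mathcal H_n$ with $\mathcal J(e_i,e_j)=\mu_{j,n}\delta_{ij}$ and $\mu_{1,n}\ge\mu_{2,n}\ge\cdots$. With independent standard normal $Z_j$, set
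> $$\zeta=\hat\xi+\sum_j\sqrt{(1/\mu_{j,n}-1)_+}\;Z_je_j.$$
> 3. From pool $r$, take the order statistics whose ranks are nearest to $(m_r+1)(t_j+\zeta_r(t_j)/\sqrt N)$, for $0<j<K$. They split the rest of the pool into $K$ groups. Select $b_j-1$ members of group $j$ uniformly without replacement. If this is impossible, return an arbitrary pairing.
> 4. Arrange the selected values according to the ranks $R$.

The proof shows that, given $V$, the anchor displacement $\xi$ of a genuine sample is nearly Gaussian with precision $\mathcal J$. The pools supply Gaussian noise that the rule cannot control, and Step 2 adds the missing covariance. In the $k$ directions where the pools are already too noisy, the excess cannot be removed. This produces the error in Theorem III.1.

## IV. Benchmark Copulas

### A. Gaussian copulas

**Corollary IV.1.** *Let $C$ be Gaussian with correlation matrix $\Sigma\succ0$, and let $m_r/n\to\lambda_r\in(1,\infty)$. Then*
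$$\mathcal E_n(C)\to0\iff\Sigma\succeq\operatorname{diag}(1/\lambda_1,\dots,1/\lambda_d).$$
*For $d=2$ and correlation $\rho$, the condition is $(1-1/\lambda_1)(1-1/\lambda_2)\ge\rho^2$. If $\lambda_1=\lambda_2=\lambda$, then $\mu_1,\dots,\mu_k$ are those of the numbers*
$$\frac1\lambda\Big(1+\frac{\rho^2\pm\rho^j}{j(1-\rho^2)}\Big),\qquad j=1,2,\dots,$$
*that exceed one.*

> **Example (Equal pools).** The threshold is $\lambda^*=1/(1-|\rho|)=(1+|\rho|)e^{2\mathsf I(C)}$. This is about $109$ at 2 nats and about $44{,}000$ at 5 nats. For $e^{2\mathsf I(C)}\le\lambda<\lambda^*$, only one eigenvalue exceeds one, and the limiting error is $\mathsf{TV}\big(\mathcal N(0,1-|\rho|),\mathcal N(0,1/\lambda)\big)$.

### B. Tail dependence and discontinuities

Some regularity is needed both near the boundary and in the interior. A *checkerboard* copula has a density that is constant on the rectangles of a finite grid.

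**Proposition IV.2.** *Let $d=2$.*

*(a) Suppose that, at some corner, the square of side $t$ has $C$-mass at least $(\tau+o(1))t$ as $t\to0$, where $\tau>0$. If $m_r/n\to\lambda_r<\infty$, then*
$$\liminf_n\mathcal E_n(C)\ge\frac{\tau^2}{6\lambda_1\lambda_2}.$$

*(b) Let $C$ be a checkerboard copula other than independence, and let $m_1=m_2=m$. Then $\mathcal E_n(C)\to0$ if and only if $m/n^2\to\infty$. The "only if" part also holds for the Smoothed Uniform copula of [1].*

Table I collects the consequences for the continuous base distributions of [1], with scalar coordinates and positive MI.

| Copula | Condition for vanishing error | Status |
|---|---|---|
| Correlated Normal, Correlated Uniform | $\lim m/n\ge1/(1-\lvert\rho\rvert)$ | necessary and sufficient |
| Student's $t$, Log-Gamma-Exponential | $m/n\to\infty$ | necessary |
| Smoothed Uniform | $m/n^2\to\infty$ | necessary |
| Rare Event Channel | $m/n^2\to\infty$ | necessary and sufficient |

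*Table I. Pool size $m$ required for $n$ pairs with unknown marginals.*

## V. Discussion

### A. Fundamental Limit

Foresti et al. argue that estimating MI takes a number of samples exponential in its value. A related barrier appears earlier, when the benchmark is built. It requires no regularity.

**Theorem V.1.** *Let $d=2$ and $m_1/n\to\lambda\in(1,\infty)$. If $C$ is any copula with $\mathcal E_n(C)\to0$, then, however large $m_2$ is,*
$$\mathsf I(C)\le\tfrac12\log\lambda.$$
*Every smaller nonnegative value is achieved by a Gaussian copula with $m_2=O(n)$. With equal pools, a Gaussian copula achieves $\frac12\log\frac{\lambda^2}{2\lambda-1}$, which is within half a bit of the bound.*

### B. Practical Observations

**The cost comes from prescribing both ingredients.** Our lower bounds apply when both the copula and the unknown population marginals must be respected. They do not invalidate the ground-truth values in [1]. A designer who reweights classes or synthesizes the feature changes the marginals and avoids this cost.

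**The guarantees are asymptotic.** The copula is fixed as $n\to\infty$. The grid constants were chosen to simplify the proof and are not suitable for realistic sample sizes. We make no finite-sample performance claim.

## VI. Conclusion

For regular copulas, unpaired data can simulate paired data precisely when the pools carry at least as much Fisher information about the marginals in every direction. When they do not, finitely many eigenvalues give the exact limiting error. Optimizing over copulas gives the exchange rate $e^{2\mathsf I}$ between unpaired samples and pairs.

Three questions remain open: matching upper bounds for the two middle rows of Table I, the exact maximal MI for equal pools, and whether the iterated logarithm in (A2) can be removed.

## Appendix

Implicit constants may depend on $C$ and $\lambda$, but not on $n$. We write $\mathsf{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\frac12\mathsf{Hel}^2\le\mathsf{TV}\le\mathsf{Hel}$.

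### A. Technical details for the information form

**Lemma A.1.** *Let $C$ be regular and $U\sim C$.*

*(a) $\mathbb E[\ell_r\mid U_r]=0$, and $\mathcal J(A,A)\ge\|A\|^2/d$.*

*(b) The operator representing $\mathcal J$ on $\mathcal H$ is the identity plus a compact operator.*

*(c) For Lipschitz $A\in\mathcal H$,*
$$\mathcal J(A,A)=\|A\|^2-\mathbb E\sum_{r,s}\ell_{rs}(U)A_r(U_r)A_s(U_s).$$

*Proof.* Put $GA=\sum_rA_r\ell_r$. Then $\mathbb E(GA)^2\le d\sum_r\int A_r^2J_r$. By Hardy's inequality, the region $\bar t\le s$ contributes at most $4d\,\omega(s)\|A\|^2$. Taking $s=1/2$ shows that $G:\mathcal H\to L^2(C)$ is bounded. Weakly null sequences in $\mathcal H$ converge uniformly to zero, $J_r$ is bounded on $[s,1-s]$, and $\omega(s)\to0$. Hence $G$ is compact.

Every power of $L(U)$ is integrable, because the marginals are uniform. Let $A$ be Lipschitz, so that $|A_r(t)|\lesssim\bar t$. Let $\psi$ be locally Lipschitz, with $|\psi|$ and all $\bar u_r|\partial_r\psi|$ bounded by a constant times a power of $L$.

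Both $\partial_r(cA_r\psi)$ and $cA_r\psi/\bar u_r$ are Lebesgue integrable. On almost every line in direction $r$, the first fact gives limits of $cA_r\psi$ at both ends, and the second forces these limits to vanish. Integration by parts therefore yields
$$\mathbb E[S_A\psi]=-\mathbb E\sum_rA_r\,\partial_r\psi.\tag{1}$$

With $\psi=1$ and only $A_r$ nonzero, (1) gives $\mathbb E[A_r\ell_r]=0$. Thus $\mathbb E[\ell_r\mid U_r]=0$. With smooth $\psi=\psi(u_r)$, it gives $\mathbb E[S_A\mid U_r]=A_r'(U_r)$, which extends to all $A\in\mathcal H$ by density. Hence $\mathcal J(A,A)\ge\max_r\|A_r\|^2$, proving (a).

The same identity gives $\mathcal J(A,B)=\langle A,B\rangle+\mathbb E[S_A\,GB]$, which proves (b). For (c), apply (1) with $\psi=GA$ and note that $\mathbb E[A_rA_r'\ell_r]=0$ by (a). ∎

### B. Technical details for the anchor rule

The grid step in the coordinate $\log(t/(1-t))$ has order $\log^{-2}n$. Thus, for $t$ in an inner cell, meaning one with $1<j<K$,
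$$p_j\asymp\bar t/\log^2n.\tag{2}$$
In particular, $\min_jb_j\gtrsim b/\log^2n$.

Put $w(t)=\max(\bar t,b/N)^{-1/2}$. By Cauchy–Schwarz, (2), and linearity on the end cells, every $A\in\mathcal H_n$ satisfies
$$|A_r(t)|\le\|A_r\|\,\bar t\,w(t),\qquad|A_r'(t)|\lesssim\|A_r\|\,w(t)\log n.\tag{3}$$
Direct integration gives
$$\int w^2\lesssim\log n,\qquad\int w^3\lesssim\sqrt{N/b},\qquad\int w^4\lesssim N/b.\tag{4}$$

We twice use the following *localization* fact. Suppose two laws each give mass $1-o(1)$ to a set, and on that set their density ratio is uniformly a constant times $e^{o(1)}$. Then their total variation distance is $o(1)$.

**Lemma B.1 (Pool noise).** *Let $\nu\ge N$ be an integer with $\nu=O(N)$. Let $\zeta$ be a scalar function that is affine on the cells, vanishes at $0$ and $1$, and has $\|\zeta\|\le K/2$. Suppose that the numbers $s_j=\nu(t_j+\zeta(t_j)/\sqrt N)$ are integers.*

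*Among $\nu-1$ independent uniform variables, write the $s_j$th smallest as $t_j+\xi(t_j)/\sqrt N$. Extend $\xi$ affinely, with zero boundary values. Then $\mathbb E\|\xi-\zeta\|^2\le2K$. On $\{\|\alpha\|\le K\}$, the density of $\xi$ is a constant times*
$$\exp\Big(-\frac{\nu}{2N}\|\alpha-\zeta\|^2+o(1)\Big).$$
*Consequently, $\xi$ is within $o(1)$ in total variation of the isotropic Gaussian with mean $\zeta$ and variance $N/\nu$. All errors are uniform in $\alpha$ and $\zeta$.*

*Proof.* Let $x_j,z_j$ be the slopes of $\alpha/\sqrt N$ and $\zeta/\sqrt N$ on cell $j$. Then
$$\sum_jb_jx_j=0,\qquad \sum_jb_jx_j^2=\|\alpha\|^2,\qquad \sum_jb_jx_jz_j=\langle\alpha,\zeta\rangle.$$
Moreover, $|x_j|,|z_j|\le\eta:=K/\min_j\sqrt{b_j}$, and $\eta K^2\to0$.

The spacings $D_j$ between the selected order statistics, including the two end spacings, are Dirichlet with parameters $a_j=(\nu/N)b_j(1+z_j)$. Up to a constant, the log-density is therefore
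$$\sum_j(a_j-1)\log(1+x_j)=\frac\nu N\Big(\langle\alpha,\zeta\rangle-\frac12\|\alpha\|^2\Big)+O(\eta K^2).$$
Since $\mathbb ED_j=a_j/\nu$ and $\operatorname{Var}D_j\le a_j/\nu^2$,
$$\mathbb E\|\xi-\zeta\|^2=N\sum_j\frac{\operatorname{Var}D_j}{p_j}\le2K.$$
By Markov's inequality, both the law of $\xi$ and the Gaussian give mass $1-O(1/K)$ to the ball. Localization finishes the proof. ∎

From now on, $U\sim C^{\otimes n}$ has coordinates $(R,\xi,\sigma)$. Lemma B.1 with $\nu=N$ and $\zeta=0$ gives
$$\mathbb E\|\xi\|^2\le2dK.\tag{5}$$
Let $\sigma'$ be independent of $U$ and have independent columns. Each column consists of $b_j-1$ sorted independent uniform points in cell $j$, independently for every $j$.

**Lemma B.2 (Uniform filling).** *The total variation distance between the laws of $(R,\xi,\sigma)$ and $(R,\xi,\sigma')$ tends to zero.*

*Proof.* Replacing $\sigma_r$ by $\sigma_r'$ is a Markov kernel. By contraction and the triangle inequality, it suffices to show that each such kernel changes $C^{\otimes n}$ by $o(1)$.

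Column $r$, denoted by $x$, is an i.i.d. uniform sample. Hence $\sigma_r$ is independent of $(R_r,\xi_r)$ and has the law of $\sigma_r'$. The column $x'$ built from $(R_r,\xi_r,\sigma_r')$ is therefore also i.i.d. uniform.

Given $(x,x')$, complete each $x_i'$ to a row by drawing the other coordinates independently. Drawing from $c(\cdot\mid x_i)$ produces the modified array. Drawing from $c(\cdot\mid x_i')$ produces $C^{\otimes n}$. By Minkowski's inequality, the squared Hellinger distance between these two conditional laws is at most
$$\sum_i\mathsf{Hel}^2\big(c(\cdot\mid x_i),c(\cdot\mid x_i')\big)\le\frac14\sum_i\Big(\int_{x_i}^{x_i'}\sqrt{J_r(t)}\,dt\Big)^2.\tag{6}$$

Condition on $\xi_r$ with $\|\xi_r\|\le K$. By (5), this event has probability $1-o(1)$. On it, $T_r$ changes cell lengths and distances to the boundary by factors $1+o(1)$. The anchors contribute nothing to (6).

On the image of inner cell $j$, (2) and (A2) give $J_r\lesssim(p_j\log^2n)^{-2}$. Each of its $b_j-1$ order statistics has variance $O(p_j^2/b_j)$. This cell contributes $O(\log^{-4}n)$ to the expectation of (6). All inner cells together contribute $O(1/\log n)$.

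On the image of the first cell, $J_r(t)\le\omega(2b/N)/t^2$. The logarithm of the $i$th of $b-1$ uniform order statistics has variance $\sum_{l=i}^{b-1}l^{-2}\le2/i$. This cell contributes $O(\omega(2b/N)\log b)$, which tends to zero by (A2), since $\log b\asymp\log\log n$. The last cell is symmetric. ∎

Let $\mathcal J_n$ be the operator on $\mathcal H_n$ that represents $\mathcal J$. By Lemma A.1, $\mathcal J_n$ and $\mathcal J_n^{-1}$ are bounded uniformly in $n$. The next lemma uses the classical Bernstein–von Mises argument in growing dimension.

**Lemma B.3 (Law of the anchors).** *We have $\|\hat\xi\|=O_P(\sqrt K)$ and*
$$\mathbb E\,\mathsf{TV}\big(\operatorname{Law}(\xi\mid V),\,\mathcal N(\hat\xi,\mathcal J_n^{-1})\big)\to0.$$

*Proof.* Let $\mathcal B=\{\alpha\in\mathcal H_n:\|\alpha\|\le K\}$. For $\alpha\in\mathcal B$, define
$$U^\alpha_{ir}=V_{ir}+\frac{\alpha_r(V_{ir})}{\sqrt N},\qquad\Psi(\alpha)=\sum_i\ell(U_i^\alpha).$$
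Thus $U^0=V$, and $U^\xi=U$ when $\xi\in\mathcal B$. Step 1 of the rule says that $\hat\xi=\mathcal J_n^{-1}\nabla\Psi(0)$.

Under Lebesgue measure on arrays, $V,\xi_1,\dots,\xi_d$ are independent. By Bayes' formula and Lemma B.1, the conditional density of $\xi$ on $\mathcal B$ is therefore proportional to
$$\exp\big(\Psi(\alpha)-\tfrac12\|\alpha\|^2+o(1)\big).\tag{7}$$

*Step 1: the Hessian.* With probability $1-o(1)$, we have $\xi\in\mathcal B$ and $\bar U_{ir}\ge n^{-2}$ for all $i,r$. Put $W_i=\sum_rw(U_{ir})$. Since $Kw/\sqrt N\le K/\sqrt b\to0$, on this event (3) gives, uniformly over $\alpha\in\mathcal B$,
$$\bar U^\alpha_{ir}\asymp\bar U_{ir},\qquad L(U_i^\alpha)\lesssim\log n,\qquad|U^\alpha_{ir}-U_{ir}|\lesssim\frac{K\bar U_{ir}W_i}{\sqrt N}.$$
By convexity of $\mathcal B$, these bounds also hold on the segments joining the points $U_i^\alpha$.

For a unit vector $A\in\mathcal H_n$,
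$$\nabla^2\Psi(\alpha)[A,A]=\frac1N\sum_i\sum_{r,s}\ell_{rs}(U_i^\alpha)A_r(V_{ir})A_s(V_{is}).$$
Compare its $i$th summand with
$$Q_i[A,A]=\sum_{r,s}\ell_{rs}(U_i)A_r(U_{ir})A_s(U_{is}).$$
By (A1) and (3), changing the argument of $\ell_{rs}$ costs $O(KW_i^3\log^qn/\sqrt N)$. Changing the arguments of $A_r$ and $A_s$ costs $O(KW_i^3\log^{q+1}n/\sqrt N)$. Hence, by (4),
$$\sup_{\alpha\in\mathcal B}\Big\|\nabla^2\Psi(\alpha)-\frac1N\sum_iQ_i\Big\|_{\rm op}=O_P\Big(\frac{K\log^{q+1}n}{\sqrt b}\Big).$$

Unconditionally, the forms $Q_i$ are i.i.d., with mean $\mathrm{Id}-\mathcal J_n$ by Lemma A.1(c). Each has rank at most $d$ and operator norm $O(L(U_i)^qW_i^2)$. Therefore
$$\mathbb E\|Q_i\|_{\rm HS}^2\lesssim\mathbb E[L(U_i)^{2q}W_i^4]\lesssim\frac Nb\log^{2q}n.$$
For the last bound, use (4) on $\{L\le4d\log n\}$. The complement has probability $O(n^{-4})$. It contributes $O(1)$, by Cauchy–Schwarz and $W_i^4\lesssim N^2$.

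Chebyshev's inequality in Hilbert–Schmidt norm now gives
$$\sup_{\alpha\in\mathcal B}\big\|\nabla^2\Psi(\alpha)-\mathrm{Id}+\mathcal J_n\big\|_{\rm op}=O_P\Big(\frac{K\log^{q+1}n}{\sqrt b}\Big)=o_P(K^{-2}).\tag{8}$$

*Step 2: the gradient.* Let $\kappa_t$ represent evaluation at $t$ in one component of $\mathcal H_n$. By (3), $\|\kappa_t\|\le\bar t\,w(t)$. When $\xi\in\mathcal B$, the $r$th component of $\nabla\Psi(\xi)$ is
$$N^{-1/2}\sum_i\ell_r(U_i)\,\kappa_{V_{ir}}.$$
Given column $r$, the variables $\ell_r(U_i)$ are independent and centred, with variances $J_r(U_{ir})$. If $\|\xi_r\|\le K$, the conditional second moment of the displayed sum is thus $O(N^{-1}\sum_iw(U_{ir})^2)$.

By (4), $\|\nabla\Psi(\xi)\|=O_P(\sqrt{\log n})$. Together with (5) and (8), this gives $\|\nabla\Psi(0)\|=O_P(\sqrt K)$. Hence $\|\hat\xi\|=O_P(\sqrt K)$.

*Step 3: localization.* By (8) and Taylor's formula, (7) is proportional to
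$$\exp\big(-\tfrac12\mathcal J(\alpha-\hat\xi,\alpha-\hat\xi)+o_P(1)\big),$$
uniformly on $\mathcal B$. The conditional law of $\xi$ gives $\mathcal B$ mass $1-o_P(1)$ by (5). So does $\mathcal N(\hat\xi,\mathcal J_n^{-1})$, by Step 2 and $\operatorname{tr}\mathcal J_n^{-1}=O(K)$. Their total variation distance therefore tends to zero in probability. Since it is bounded, it also tends to zero in mean. ∎

**Proof of the upper bound in Theorem III.1.** The rule uses only ranks, and each $F_r^{-1}$ is strictly increasing. It therefore suffices to treat uniform marginals.

The noise added in Step 2 of the rule has covariance at most $\mathcal J_n^{-1}$, so $\|\zeta\|=O_P(\sqrt K)$. Rounding the ranks replaces $\zeta$ by some $\tilde\zeta$ whose values at the nodes differ from those of $\zeta$ by at most $1/(2\sqrt N)$. Hence
$$\|\tilde\zeta-\zeta\|^2\le d\sum_jb_j^{-1}\to0.$$
With probability $1-o(1)$, we have $\|\tilde\zeta\|\le K/2$. The successive rank gaps in pool $r$ are then $(\lambda_r+o(1))b_j\ge b_j$, so Step 3 is feasible. Discarding the complementary event costs $o(1)$.

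Write $(R,\xi^*,\sigma^*)$ for the coordinates of the output. Given the simulation, $\zeta$ and the pool anchors, the unordered pool members between consecutive anchors are independent and uniform. So are uniformly chosen subsets of them. Thus $\sigma^*$ has the law of $\sigma'$ and is independent of $(R,\xi^*)$. Since $R$ is a function of $V$, Lemma B.2 bounds the error by
$$\mathbb E\,\mathsf{TV}\big(\operatorname{Law}(\xi^*\mid V),\operatorname{Law}(\xi\mid V)\big)+o(1).$$

Apply Lemma B.1 to each pool. Up to $o(1)$ in total variation, $\xi^*$ equals $\zeta$ plus independent noise that is standard Gaussian for $\|\cdot\|_{\lambda^n}$. In the basis $(e_j)$, the conditional law of $\xi^*-\hat\xi$ is therefore asymptotically that of independent centred Gaussians with variances $\max(1/\mu_{j,n},1)$. By Lemma B.3, the same holds for $\xi-\hat\xi$ with variances $1/\mu_{j,n}$. After rescaling the coordinates, the error is at most
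$$\Delta\big((\max(\mu_{j,n},1))_j\big)+o(1).$$

The min–max principle gives $\mu_{j,n}\le(1+o(1))\mu_j$, uniformly in $j$. As $\lim_j\mu_j<1$, only boundedly many arguments differ from one. Arguments equal to one do not affect $\Delta$.

Finally, $\Delta$ is continuous and is nondecreasing in each argument on $[1,\infty)$. Indeed, it is the maximum of $\mathcal N(0,\mathrm I)(E)-\mathcal N(0,\operatorname{diag}\mu)(E)$ over sets $E=\{\sum_ja_jx_j^2\le a_0\}$ with $a_j\ge0$. The upper bound follows. ∎

### C. Technical details for the lower bound

Assume $k\ge1$. Approximate the eigenvectors for $\mu_1,\dots,\mu_k$ by smooth tuples with compact support in $(0,1)$, and diagonalize $\mathcal J$ on their span. This gives $\|\cdot\|_\lambda$-orthonormal tuples $A^1,\dots,A^k$ with $\mathcal J(A^i,A^j)=\mu_j'\delta_{ij}$, where $\mu_j'>1$ is arbitrarily close to $\mu_j$.

For small $\theta\in\mathbb R^k$, take the marginals $F_{\theta,r}(t)=t+\sum_j\theta_jA^j_r(t)$. The target density is
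$$c\big(F_\theta(u)\big)\prod_rF_{\theta,r}'(u_r).$$
It is positive and continuously differentiable in $\theta$, with score $O(L(F_\theta(u))^q)$. After the substitution $v=F_\theta(u)$, dominated convergence shows that its Fisher matrix is continuous. By (T1), the target model is LAN at zero, with scores $S_{A^j}$.

Define
$$\hat h_j=\frac1{\mu_j'\sqrt n}\sum_{i=1}^nS_{A^j}(U_i).$$
Under the target with $\theta=h/\sqrt n$, Le Cam's third lemma gives
$$\hat h-h\Rightarrow\gamma':=\mathcal N\big(0,\operatorname{diag}(1/\mu_j')\big).$$
The pools are also LAN in $h$. Their information matrix is $(\sum_r\lambda_r\langle A_r^i,A_r^j\rangle)_{ij}=\mathrm I_k$.

Let $\gamma=\mathcal N(0,\mathrm I_k)$, and let $E$ be the ellipsoid on which the density of $\gamma'$ is at least that of $\gamma$. Take any procedure with worst-case error $\varepsilon_n$ and apply $\hat h$ to its output. This is a randomized estimator based on the pools. For each fixed $h$, it satisfies
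$$\mathbb P_h(\hat h-h\notin E)\le\gamma'(E^c)+\varepsilon_n+o(1).$$
Adjoining the randomization to the pools preserves LAN, so (T2) gives
$$\liminf_n\varepsilon_n\ge\gamma'(E)-\gamma(E)=\Delta(\mu_1',\dots,\mu_k').$$
Letting $\mu_j'\to\mu_j$ completes the proof of Theorem III.1. ∎

### D. Technical details for Gaussian copulas

**Regularity.** Let $\Phi,\varphi$ be the standard normal distribution function and density, and put $x_r=\Phi^{-1}(u_r)$. Then
$$\ell=\text{const}-\tfrac12x^\top(\Sigma^{-1}-\mathrm I)x.$$
The first three derivatives of $\Phi^{-1}$ are $1/\varphi$, $x/\varphi^2$ and $(1+2x^2)/\varphi^3$. Moreover, $\varphi(x_r)\gtrsim(1+|x_r|)\bar u_r$ and $1+x_r^2\asymp\log(1/\bar u_r)$. This gives (A1) with $q=1/2$.

For $X\sim\mathcal N(0,\Sigma)$, the variable $((\Sigma^{-1}-\mathrm I)X)_r$ is independent of $X_r$ and has variance $(\Sigma^{-1})_{rr}-1$. Therefore
$$\bar t^{\,2}J_r(t)=\frac{((\Sigma^{-1})_{rr}-1)\,\bar t^{\,2}}{\varphi(\Phi^{-1}(t))^2}\lesssim\frac1{\log(1/\bar t)},$$
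which gives (A2).

**Proof of Corollary IV.1.** Write $A_r(\Phi(x))=\varphi(x)f_r(x)$ and $f=(f_r(X_r))_r$. Then
$$A_r'(\Phi(x))=f_r'(x)-xf_r(x),\qquad S_A=\sum_rf_r'(X_r)-f^\top\Sigma^{-1}X.$$
Gaussian integration by parts gives
$$\|A_r\|^2=\mathbb E f_r'^2+\mathbb Ef_r^2,\qquad\mathcal J(A,A)=\sum_r\mathbb Ef_r'^2+\mathbb E[f^\top\Sigma^{-1}f].\tag{9}$$
These identities hold first for smooth compactly supported $f_r$. By density, they identify each component of $\mathcal H$ with the Gaussian Sobolev space and hold throughout it. Consequently,
$$\|A\|_\lambda^2-\mathcal J(A,A)=\sum_r(\lambda_r-1)\mathbb Ef_r'^2+\mathbb E\big[f^\top(\operatorname{diag}\lambda-\Sigma^{-1})f\big].$$
This is nonnegative if $\Sigma^{-1}\preceq\operatorname{diag}\lambda$. Constant functions $f_r$ show that this condition is also necessary. Matrix inversion gives the stated criterion.

For $d=2$, let $h_j$ be the orthonormal Hermite polynomials. They satisfy $\mathbb E[h_i'h_j']=j\delta_{ij}$ and $\mathbb E[h_i(X_1)h_j(X_2)]=\rho^j\delta_{ij}$. By (9), the pairs $(h_{j-1},\mp h_{j-1})$, $j\ge1$, form a complete orthogonal system of eigenvectors of $\mathcal J$. Their eigenvalues are
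$$\frac{j-1}j+\frac{1\pm\rho^j}{j(1-\rho^2)}=1+\frac{\rho^2\pm\rho^j}{j(1-\rho^2)}.$$
The two largest are $1/(1-|\rho|)$ and $1/(1-\rho^2)=e^{2\mathsf I(C)}$. ∎

### E. Technical details for arbitrary copulas

Let $a(P,Q)=1-\frac12\mathsf{Hel}^2(P,Q)$ be the Hellinger affinity. It is multiplicative over products, cannot decrease under a Markov kernel, and is uniformly continuous in total variation. Thus, if $\mathcal E_n(C)\to0$, then for any continuous marginals $F^n$ and $F$,
$$a(C_{F^n},C_F)^n\ge\prod_ra(F_r^n,F_r)^{m_r}-o(1).\tag{10}$$

**Proof of Theorem V.1.** Let $(X,Y)$ have copula $C$, with $X$ standard normal and $Y$ uniform. Let $P_\theta$ be the law of $(X+\theta,Y)$, and take $\theta=n^{-1/2}$. The product in (10) equals $e^{-m_1/(8n)}$, so
$$\limsup_n\,n\,\mathsf{Hel}^2(P_\theta,P_0)\le\lambda/4.$$

By data processing, the same bound holds when $X$ is replaced by $X_s=X+\sqrt sZ$, where $s>0$ and $Z$ is an independent standard normal. The conditional density of $X_s$ given $Y=y$ is smooth and positive. Let $J(y)$ be its location Fisher information. Fatou's lemma gives $\mathbb EJ(Y)\le\lambda$.

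By (T3) and Jensen's inequality, $\mathsf h(X_s\mid Y)\ge\frac12\log(2\pi e/\lambda)$. Hence
$$\mathsf I(X_s;Y)\le\tfrac12\log\big(\lambda(1+s)\big).$$
Let $s\to0$. Lower semicontinuity of MI gives the bound.

For achievability, use Corollary IV.1 and $\mathsf I(C)=-\frac12\log(1-\rho^2)$. If $\mathsf I(C)<\frac12\log\lambda$, then $\rho^2<1-1/\lambda$, and a sufficiently large finite $\lambda_2$ works. For equal pools, take $\rho=1-1/\lambda$. ∎

**Proof of Proposition IV.2(a).** Take uniform marginals. Consider the event that some row lies in the corner square of side $\varepsilon/n$. Under the target, its probability is at least $1-e^{-\tau\varepsilon}-o(1)$.

For the output of a pairing rule, this event requires both pools to meet the corresponding end intervals. That has probability at most $\lambda_1\lambda_2\varepsilon^2+o(1)$. Since $\tau\le1\le\lambda_1\lambda_2$,
$$\liminf_n\mathcal E_n(C)\ge\tau\varepsilon-\tfrac32\lambda_1\lambda_2\varepsilon^2.$$
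Choose $\varepsilon=\tau/(3\lambda_1\lambda_2)$. ∎

The hypothesis holds for every nondegenerate bivariate Student copula [17]. In the Log-Gamma-Exponential model, $T=e^X$ is Gamma with shape $\theta$, and $S=e^Y$ is conditionally exponential with rate $T$. As $t\to0$, both $\mathbb P(T<t)$ and $\mathbb P(S>1/t)=(1+1/t)^{-\theta}$ have order $t^\theta$. The intersection of these events has probability at least $e^{-1}\mathbb P(T<t)$, so the hypothesis holds here too.

**Proof of Proposition IV.2(b).** Suppose that $m/n^2\to\infty$. Cut each pool at its order statistics of ranks $\lceil mt\rceil$, where $t$ runs over the corresponding interior grid lines. Draw $n$ grid rectangles independently according to their $C$-masses. For each rectangle, select from each pool a uniformly chosen unused member strictly between the corresponding cuts. This is feasible because each group has order $m$ members.

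The rule uses only ranks, so we may assume uniform marginals. Given the cuts, the rows are i.i.d. from a piecewise uniform law with the correct rectangle masses, whose grid lines have moved by $O_P(m^{-1/2})$. The conditional error is $O_P(n/\sqrt m)$, so the unconditional error tends to zero.

Conversely, suppose that $\mathcal E_n(C)\to0$ and that $m\le M_0n^2$ along a subsequence. A copula density that does not depend on $u_1$ equals one. Hence $c$ jumps across some vertical grid segment.

Take $F_1(t)=t+\theta t(1-t)$ and keep $F_2$ uniform. For small $\theta>0$, the jump moves by a distance of order $\theta$. The two target densities then differ by a fixed amount on a set of area of order $\theta$. Thus, for some $\delta>0$,
$$a(C_F,C)\le1-\delta\theta,\qquad a(F_1,\mathrm U_{[0,1]})\ge1-\theta^2.$$
With $\theta=h/n$, inequality (10) gives $e^{-\delta h}\ge e^{-M_0h^2}$. This is false for small $h>0$.

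The Smoothed Uniform copula is that of $(X,X+Z)$, with independent $X\sim\mathrm U[0,1]$ and $Z\sim\mathrm U[-\varepsilon,\varepsilon]$. Its density jumps from a positive value to zero across the edge of its support, a strictly increasing curve. The same perturbation moves a compact interior arc of this edge horizontally by a distance of order $\theta$, and the same contradiction follows. ∎
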